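\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{pb}{Problem}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Generalized\\
Forward-Backward Splitting with Penalization}
\author{Claude}
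\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nimana and Petrot on the weak ergodic
convergence of generalized forward-backward splitting with penalization. Each
inner iterate is compared with its own shifted copy of the reference point.
The resolvent steps then telescope by a single identity, and the cross terms
whose estimation takes up much of the original proof never appear. The
argument doubles the admissible range of the product of step size and penalty
parameter, and the resulting bound is sharp. Strong convergence under strong
monotonicity and the application to hierarchical minimization follow in a few
lines.

\medskip\noindent
\textbf{Keywords} Monotone inclusion $\cdot$ forward-backward algorithm
$\cdot$ penalization $\cdot$ ergodic convergence $\cdot$ Fitzpatrick function

\smallskip\noindent
\textbf{Mathematics Subject Classification} 47H05 $\cdot$ 65K05 $\cdot$ 90C25
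\end{abstract}

\section{Introduction}

Throughout, $\Hi$ is a real Hilbert space and $m\ge1$ is an integer. Suppose
that a sum of convex functions $f_1+\dots+f_m$ is to be minimized over the set
of minimizers of a smooth convex function $g$. Splitting methods with
penalization treat the $f_i$ one at a time, and replace the projection onto
$\argmin g$ by a gradient step on $g$. Under a qualification condition, the
solutions are the zeros of $\sum_i\partial f_i+N_{\argmin g}$, so the task is
an instance of the following problem.

\begin{pb}[MIP]
Given maximally monotone operators $A_1,\dots,A_m:\Hi\rightrightarrows\Hi$ and
cocoercive operators $B,C:\Hi\to\Hi$, find a zero of
\[
M:=\sum_{i=1}^mA_i+B+N_Z,\qquad\text{where } Z:=\zer(C).
\]
\end{pb}

\noindent As in \cite{NP}, it is a standing assumption that
$\zer(M)\ne\emptyset$.

The case $B=C=0$ goes back to Passty \cite{P79}, who proved ergodic convergence
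for successive applications of the resolvents. Attouch, Czarnecki and
Peypouquet \cite{ACP1,ACP2} developed penalty schemes for constraints of the
form $\argmin g$, including versions with several operators; see also
\cite{CNP}. Bo\c{t} and Csetnek \cite{BC14} solved MIP for $m=1$, under a
summability condition on the Fitzpatrick function of $C$. An inertial scheme
for $m=1$ has recently been studied in \cite{QSP}. For general $m$, Nimana and
Petrot \cite{NP} proposed one penalized forward step followed by $m$ resolvent
steps. Their main result, \cite[Theorem 3.1]{NP}, gives the weak ergodic
convergence of this method.

The proof in \cite{NP} measures all the inner iterates
$\psi_{0,k},\dots,\psi_{m,k}$ against one point $u$. This leaves the cross
terms $\ip{v_i}{x_k-\psi_{i,k}}$, where $v_i\in A_iu$. To control them, one
bounds each $\|x_k-\psi_{i,k}\|$ by the length of the inner path, estimates the
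forward step a second time, and absorbs the results by two families of weighted
Young inequalities. A cross term of the same kind has to be absorbed already
for $m=1$; see \cite[Lemmas 12--14]{BC14}.

We remove this part of the proof by measuring $\psi_{i,k}$ against
\[
u+\alpha_k(v_{i+1}+\dots+v_m),
\]
where $\alpha_k$ is the step size. The resolvent steps then telescope directly,
and what remains is to expand one square for the forward step. The two
estimates are independent of each other, and together they use Young's
inequality once.

Shifted comparison points were used by Mishchenko, Khaled and Richt\'arik
\cite[Eq.~(4)]{MKR} for shuffled gradient methods on smooth strongly convex
sums, and we take the idea from there. Our contribution is to make it work for
set-valued monotone operators and a penalized forward step, with the identity
\eqref{identity} in place of their Bregman estimates. The way the Fitzpatrick
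function enters is that of \cite{BC14}, which builds on \cite{ACP2}. The final
passage to the limit is the argument of Opial \cite{O67} and Passty \cite{P79},
which we write out in full.

Section 2 fixes the notation and lists the textbook facts we use. Section 3
contains the proof, and Section 4 specializes the result to hierarchical
minimization.

\section{Preliminaries}

We write $\Gr(A)$, $\dom(A)$, $\ran(A)$ and $\zer(A)$ for the graph, domain,
range and zero set of an operator $A$, and $J_A:=(I+A)^{-1}$ for its resolvent.
The operator $A$ is \emph{$\gamma$-strongly monotone} if $\gamma>0$ and
$A-\gamma I$ is monotone. A map $T:\Hi\to\Hi$ is \emph{$\mu$-cocoercive} if
$\mu>0$ and $\ip{x-y}{Tx-Ty}\ge\mu\|Tx-Ty\|^2$ for all $x,y\in\Hi$. The
\emph{support function} of $Z$ is $\sigma_Z(q):=\sup_{y\in Z}\ip{y}{q}$. The
\emph{normal cone} $N_Z(u)$ is $\{q:\sigma_Z(q)=\ip{u}{q}\}$ for $u\in Z$, and
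is empty for $u\notin Z$.

The following facts can be found in \cite{BC11}. They serve only to show that
the algorithm is well defined and that $M$ is maximally monotone.
\begin{itemize}
\item[(F1)] If $A$ is maximally monotone and $\alpha>0$, then $J_{\alpha A}$ is
single-valued and defined on all of $\Hi$.
\item[(F2)] A cocoercive map is maximally monotone, and its zero set is closed
and convex. The normal cone operator of a nonempty closed convex set is
maximally monotone.
\item[(F3)] (Rockafellar \cite{R70}) If $A$ and $A'$ are maximally monotone and
$\dom(A)\cap\inte\dom(A')\ne\emptyset$, then $A+A'$ is maximally monotone.
\end{itemize}

The \emph{Fitzpatrick function} \cite{F88} of $C$ is
$\varphi_C(y,q):=\sup_{x\in\Hi}\{\ip{y}{Cx}+\ip{x}{q}-\ip{x}{Cx}\}$. We
abbreviate
\[
G(q):=\sup_{y\in Z}\varphi_C(y,q)-\sigma_Z(q),\qquad q\in\ran(N_Z).
\]
If $q\in N_Z(u)$, then $G(q)\ge\varphi_C(u,q)-\ip{u}{q}$, and therefore
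\begin{equation}\label{fitz}
\ip{x-u}{q}\le\ip{x-u}{Cx}+G(q)\qquad\forall x\in\Hi.
\end{equation}
The choice $x=u$ shows that $G(q)\ge0$.

Expanding the squares shows that, for all $a,d,t\in\Hi$,
\begin{equation}\label{identity}
\|a-t\|^2+\|d-t\|^2+2\ip{a}{d}=\|a+d-t\|^2+\|t\|^2.
\end{equation}

Finally, the weighted averages of a sequence $\{x_k\}$ with positive weights
$\{\alpha_k\}$ are
\begin{equation}\label{avg}
z_n:=\frac1{\tau_n}\sum_{k=1}^n\alpha_kx_k,\qquad\tau_n:=\sum_{k=1}^n\alpha_k.
\end{equation}

\section{Convergence Results}

The method of \cite{NP} is the following.

\begin{algorithm}[GFBP]
Fix $x_1\in\Hi$ and positive sequences $\{\alpha_k\}$ and $\{\beta_k\}$. For
$k\ge1$, set
\begin{align*}
\psi_{0,k}&:=x_k-\alpha_kBx_k-\alpha_k\beta_kCx_k,\\
\psi_{i,k}&:=J_{\alpha_kA_i}(\psi_{i-1,k}),\qquad i=1,\dots,m,\\
x_{k+1}&:=\psi_{m,k}.
\end{align*}
\end{algorithm}

\begin{assumption}\label{coco}
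The operator $C$ is $\mu$-cocoercive and the operator $B$ is
$\eta$-cocoercive.
\end{assumption}

In the next two lemmas we fix $(u,w)\in\Gr(M)$ and write
\[
w=\sum_{i=1}^mv_i+Bu+p,\qquad v_i\in A_iu,\quad p\in N_Z(u).
\]
In particular, $Cu=0$. The shifts are the tail sums
\[
s_i:=v_{i+1}+\dots+v_m\quad(0\le i<m),\qquad s_m:=0.
\]
The first lemma deals with the resolvent steps.

\begin{lemma}\label{back}
For every $k\ge1$,
\[
\|x_{k+1}-u\|^2+\sum_{i=1}^m\|\psi_{i-1,k}-\psi_{i,k}-\alpha_ks_{i-1}\|^2
\le\|\psi_{0,k}-u-\alpha_ks_0\|^2+\alpha_k^2\sum_{i=1}^m\|s_i\|^2.
\]
\end{lemma}

\begin{proof}
We omit the index $k$. Apply \eqref{identity} with
\[
a=\psi_i-u,\qquad d=\psi_{i-1}-\psi_i-\alpha v_i,\qquad t=\alpha s_i.
\]
Since $\psi_{i-1}-\psi_i\in\alpha A_i\psi_i$, the monotonicity of $A_i$ gives
$\ip{a}{d}\ge0$. As $v_i+s_i=s_{i-1}$, we obtain
\begin{equation}\label{onestep}
\|\psi_i-u-\alpha s_i\|^2+\|\psi_{i-1}-\psi_i-\alpha s_{i-1}\|^2
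\le\|\psi_{i-1}-u-\alpha s_{i-1}\|^2+\alpha^2\|s_i\|^2.
\end{equation}
Sum over $i=1,\dots,m$, and use $\psi_m=x_{k+1}$ and $s_m=0$.
\end{proof}

The second lemma deals with the forward step. Put
$\rho_k:=\alpha_k/\eta+\alpha_k\beta_k/\mu$.

\begin{lemma}\label{forw}
Let Assumption \ref{coco} hold. If $\theta>0$ and
$(1+\theta)\rho_k\le2-2\theta$, then
\begin{multline*}
\|\psi_{0,k}-u-\alpha_ks_0\|^2+\theta\alpha_k\beta_k\ip{x_k-u}{Cx_k}
\le\|x_k-u\|^2+2\alpha_k\ip{u-x_k}{w}\\
+\Big(1+\frac1\theta\Big)\alpha_k^2\|w-p\|^2
+\theta\alpha_k\beta_k\,G\Big(\frac{2p}{\theta\beta_k}\Big).
\end{multline*}
\end{lemma}

\begin{proof}
We again omit $k$, and set
\[
e:=x-u,\qquad r:=\alpha(Bx-Bu)+\alpha\beta Cx,\qquad t:=\alpha(w-p),
\]
so that $\psi_0-u-\alpha s_0=e-r-t$. The Cauchy--Schwarz inequality and
cocoercivity give
\[
\|r\|^2\le\rho\,\big(\alpha\eta\|Bx-Bu\|^2+\alpha\beta\mu\|Cx\|^2\big)
\le\rho\ip{e}{r}.
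\]
By Young's inequality and the choice of $\theta$,
\begin{align*}
\|e-r-t\|^2
&\le\|e\|^2-2\ip{e}{r}-2\ip{e}{t}+(1+\theta)\|r\|^2+(1+1/\theta)\|t\|^2\\
&\le\|e\|^2-2\theta\ip{e}{r}-2\ip{e}{t}+(1+1/\theta)\|t\|^2.
\end{align*}
Here $\ip{e}{r}\ge\alpha\beta\ip{e}{Cx}$, because $B$ is monotone. Moreover,
\eqref{fitz} with $q=2p/(\theta\beta)\in N_Z(u)$ gives
\[
-2\ip{e}{t}=-2\alpha\ip{e}{w}+\theta\alpha\beta\ip{e}{q}
\le-2\alpha\ip{e}{w}+\theta\alpha\beta\big(\ip{e}{Cx}+G(q)\big).
\]
Inserting these two bounds proves the claim.
\end{proof}

The remaining hypotheses are those of \cite{NP}, except that (H3) is weaker.

\begin{assumption}\label{hyp}
\leavevmode
\begin{itemize}
\item[(H1)] $Z\cap\bigcap_{i=1}^m\inte\dom(A_i)\ne\emptyset$.
\item[(H2)] $\sum_{k=1}^\infty\alpha_k\beta_kG(p/\beta_k)<+\infty$ for every
$p\in\ran(N_Z)$.
\item[(H3)] $0<\liminf_k\alpha_k\beta_k\le\limsup_k\alpha_k\beta_k<2\mu$.
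\item[(H4)] $\{\alpha_k\}\in\ell^2\setminus\ell^1$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem}
(i) Condition (H1) makes $M$ maximally monotone: start from $N_Z$ and add
$A_1,\dots,A_m,B$ one at a time, using (F2) and (F3). This is the only use of
(H1).

(ii) In \cite{NP} the upper bound in (H3) is $\mu$. The hypotheses printed
there call $\mu$ the cocoercivity parameter of $B$, whereas the proofs use it
as the parameter of $C$, as we do. The latter reading is the correct one. Take
$\Hi=\R$, $m=1$, $A_1=B=0$, $C=I$, $\alpha_k=1/k$, $\beta_k=2k$ and $x_1\ne0$.
Then $G(q)=q^2/4$, so (H1), (H2) and (H4) hold, and $B$ is cocoercive with
every parameter. However, $x_{k+1}=-x_k$, so $Cx_k\not\to0$. Since $C$ is
$1$-cocoercive, this example also shows that the strict bound $2\mu$ cannot be
relaxed in the theorem below.
\end{remark}

We can now prove \cite[Theorem 3.1]{NP}, in this wider range of parameters.

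\begin{theorem}\label{main}
Let Assumptions \ref{coco} and \ref{hyp} hold, let $\{x_k\}$ be generated by
GFBP, and let $\{z_n\}$ be given by \eqref{avg}.
\begin{itemize}
\item[(i)] For every $u\in\zer(M)$, the limit $\lim_k\|x_k-u\|$ exists, and the
three series
\[
\sum_{k=1}^\infty\sum_{i=1}^m\|\psi_{i,k}-\psi_{i-1,k}\|^2,\qquad
\sum_{k=1}^\infty\alpha_k\beta_k\|Cx_k\|^2,\qquad
\sum_{k=1}^\infty\alpha_k\beta_k\ip{x_k-u}{Cx_k}
\]
converge.
\item[(ii)] For every $u\in\zer(M)$,
\[
\lim_k\sum_{i=1}^m\|\psi_{i,k}-\psi_{i-1,k}\|^2
=\lim_k\ip{x_k-u}{Cx_k}=\lim_k\|Cx_k\|=0.
\]
\item[(iii)] The sequence $\{z_n\}$ converges weakly to a point of $\zer(M)$.
\end{itemize}
\end{theorem}

\begin{proof}
By (H3) and (H4) we have $\limsup_k\rho_k<2$. Hence there is $\theta>0$ such
that $(1+\theta)\rho_k\le2-2\theta$ for all large $k$. Let $(u,w)\in\Gr(M)$.
Adding the inequalities of Lemmas \ref{back} and \ref{forw} gives, for all
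large $k$,
\begin{equation}\label{key}
\|x_{k+1}-u\|^2+R_k\le\|x_k-u\|^2+2\alpha_k\ip{u-x_k}{w}+\ep_k,
\end{equation}
where
\[
R_k:=\theta\alpha_k\beta_k\ip{x_k-u}{Cx_k}
+\sum_{i=1}^m\|\psi_{i-1,k}-\psi_{i,k}-\alpha_ks_{i-1}\|^2\ge0.
\]
The error $\ep_k\ge0$ is a constant multiple of $\alpha_k^2$ plus
$\theta\alpha_k\beta_kG(2p/(\theta\beta_k))$. It is summable by (H4) and by
(H2) applied to $2p/\theta$. After enlarging finitely many $\ep_k$, we may
assume that \eqref{key} holds for all $k\ge1$.

(i) Take $w=0$. By \eqref{key}, the nonnegative sequence
$\|x_k-u\|^2+\sum_{j<k}R_j+\sum_{j\ge k}\ep_j$ is nonincreasing. Thus
$\sum_kR_k<+\infty$ and $\|x_k-u\|$ converges. In particular, the third series
converges. So does the second, because $\mu\|Cx_k\|^2\le\ip{x_k-u}{Cx_k}$. So
does the first, because for each $i$ both
$\{\psi_{i-1,k}-\psi_{i,k}-\alpha_ks_{i-1}\}_k$ and $\{\alpha_ks_{i-1}\}_k$ are
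square summable.

(ii) The terms of the three series tend to zero, and
$\liminf_k\alpha_k\beta_k>0$.

(iii) By (i), $\{x_k\}$ is bounded, and hence so is $\{z_n\}$. For any
$(u,w)\in\Gr(M)$, summing \eqref{key} over $k=1,\dots,n$ gives
\[
2\tau_n\ip{z_n-u}{w}\le\|x_1-u\|^2+\sum_{k=1}^\infty\ep_k.
\]
Since $\tau_n\to+\infty$, each weak sequential cluster point $z$ of $\{z_n\}$
satisfies $\ip{u-z}{w}\ge0$ for all $(u,w)\in\Gr(M)$. The maximality of $M$
yields $z\in\zer(M)$. If $z'$ is another such cluster point, then
\[
2\ip{x_k}{z-z'}=\|x_k-z'\|^2-\|x_k-z\|^2+\|z\|^2-\|z'\|^2
\]
converges by (i). Its weighted averages $2\ip{z_n}{z-z'}$ therefore converge as
well. Thus $\ip{z}{z-z'}=\ip{z'}{z-z'}$, that is, $z=z'$. A bounded sequence
with only one weak sequential cluster point converges weakly to it.
\end{proof}

Keeping one term that was discarded above gives \cite[Theorem 3.2]{NP}. The
strongly monotone operator may occupy any position in the cycle.

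\begin{theorem}\label{strong}
Let Assumptions \ref{coco} and \ref{hyp} hold, and let $A_j$ be
$\gamma$-strongly monotone for some $j$. Then $M$ has exactly one zero, and
$\{x_k\}$ converges strongly to it.
\end{theorem}

\begin{proof}
Let $u\in\zer(M)$ and $w=0$. For $i=j$, the proof of Lemma \ref{back} now has
$\ip{a}{d}\ge\gamma\alpha_k\|\psi_{j,k}-u\|^2$. We may therefore add
$2\gamma\alpha_k\|\psi_{j,k}-u\|^2$ to the left side of \eqref{onestep}, and
hence to $R_k$. It follows that $\sum_k\alpha_k\|\psi_{j,k}-u\|^2<+\infty$, so
$\liminf_k\|\psi_{j,k}-u\|=0$ by (H4). By Theorem \ref{main},
$x_{k+1}-\psi_{j,k}\to0$ and $\|x_k-u\|$ converges. Hence $x_k\to u$, which
also shows that $u$ is unique.
\end{proof}

\section{Hierarchical Minimization Problem}

Let $f_1,\dots,f_m:\Hi\to(-\infty,+\infty]$ be proper, convex and lower
semicontinuous. Let $h,g:\Hi\to\R$ be convex and differentiable, with gradients
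that are Lipschitz continuous with constants $L_h,L_g>0$, and let $\min g=0$.
Assume that the problem
\[
\text{minimize }\ \sum_{i=1}^mf_i(x)+h(x)\qquad\text{subject to }\ x\in\argmin g
\]
has a nonempty solution set $\mathcal S$. We apply GFBP with
$A_i=\partial f_i$, $B=\nabla h$ and $C=\nabla g$, so that $Z=\argmin g$ and
$J_{\alpha_kA_i}=\prox_{\alpha_kf_i}$. Below, $g^*$ is the Fenchel conjugate of
$g$.

\begin{corollary}
Suppose that (H1) and (H4) hold, that
$0<\liminf_k\alpha_k\beta_k\le\limsup_k\alpha_k\beta_k<2/L_g$, and that
\[
\sum_{k=1}^\infty\alpha_k\beta_k
\Big[g^*\Big(\frac p{\beta_k}\Big)-\sigma_Z\Big(\frac p{\beta_k}\Big)\Big]
<+\infty\qquad\forall p\in\ran(N_Z).
\]
Then $\{z_n\}$ converges weakly to a point of $\mathcal S$. If some $f_j$ is
strongly convex, then $\{x_k\}$ converges strongly to the only point of
$\mathcal S$.
\end{corollary}

\begin{proof}
By the Baillon--Haddad theorem \cite{BH77}, an $L$-Lipschitz gradient of a
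convex function on $\Hi$ is $1/L$-cocoercive. This gives Assumption \ref{coco}
and (H3) with $\mu=1/L_g$. For $y\in Z$, convexity gives
$\ip{y-x}{\nabla g(x)}\le-g(x)$ for all $x$. Hence $\varphi_C(y,q)\le g^*(q)$,
and (H2) follows.

Let $\delta_Z$ be the indicator function of $Z$. The maximally monotone
operator $M$ is contained in the monotone operator
$\partial(\sum_if_i+h+\delta_Z)$, so the two are equal and
$\zer(M)=\mathcal S$. Now apply Theorems \ref{main} and \ref{strong}, noting
that a strongly convex function has a strongly monotone subdifferential.
\end{proof}

\section{Conclusions}

The convergence of GFBP follows from the single inequality \eqref{key}. With
shifted comparison points, this inequality is the sum of a telescoped identity
for the resolvents and one expanded square for the forward step. The number of
operators affects only the constant in a summable error. In particular, the
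condition $\limsup_k\alpha_k\beta_k<2\mu$, known from \cite{BC14} for $m=1$,
suffices for every $m$.

\begin{thebibliography}{99}

\bibitem{ACP1} Attouch, H., Czarnecki, M.-O., Peypouquet, J.:
Prox-penalization and splitting methods for constrained variational problems.
SIAM J. Optim. \textbf{21}, 149--173 (2011)

\bibitem{ACP2} Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Coupling
forward-backward with penalty schemes and parallel splitting for constrained
variational inequalities. SIAM J. Optim. \textbf{21}, 1251--1274 (2011)

\bibitem{BH77} Baillon, J.-B., Haddad, G.: Quelques propri\'et\'es des
op\'erateurs angle-born\'es et $n$-cycliquement monotones. Israel J. Math.
\textbf{26}, 137--150 (1977)

\bibitem{BC11} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone
Operator Theory in Hilbert Spaces. Springer, New York (2011)

\bibitem{BC14} Bo\c{t}, R.I., Csetnek, E.R.: Forward-backward and Tseng's type
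penalty schemes for monotone inclusion problems. Set-Valued Var. Anal.
\textbf{22}, 313--331 (2014). Numbering as in arXiv:1306.0352

\bibitem{CNP} Czarnecki, M.-O., Noun, N., Peypouquet, J.: Splitting
forward-backward penalty scheme for constrained variational problems.
J. Convex Anal. \textbf{23}, 531--565 (2016)

\bibitem{F88} Fitzpatrick, S.: Representing monotone operators by convex
functions. Proc. Centre Math. Anal. Austral. Nat. Univ. \textbf{20}, 59--65
(1988)

\bibitem{MKR} Mishchenko, K., Khaled, A., Richt\'arik, P.: Random reshuffling:
simple analysis with vast improvements. Advances in Neural Information
Processing Systems \textbf{33} (2020). arXiv:2006.05988

\bibitem{NP} Nimana, N., Petrot, N.: Generalized forward-backward splitting
with penalization for monotone inclusion problems. arXiv:1710.11307 (2017)

\bibitem{O67} Opial, Z.: Weak convergence of the sequence of successive
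approximations for nonexpansive mappings. Bull. Amer. Math. Soc. \textbf{73},
591--597 (1967)

\bibitem{P79} Passty, G.B.: Ergodic convergence to a zero of the sum of
monotone operators in Hilbert space. J. Math. Anal. Appl. \textbf{72},
383--390 (1979)

\bibitem{QSP} Qu, S., Staudigl, M., Peypouquet, J.: Inertial forward-backward
algorithm with exterior penalization and Tikhonov regularization.
arXiv:2607.09495 (2026)

\bibitem{R70} Rockafellar, R.T.: On the maximality of sums of nonlinear
monotone operators. Trans. Amer. Math. Soc. \textbf{149}, 75--88 (1970)

\end{thebibliography}

\end{document}
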